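\documentclass[10pt,a4paper,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The cost of finite decoding delay\\ for constrained sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask how much compression is lost when a code for a Markov source with impossible transitions has to be decoded with bounded delay. Each symbol is given one fixed binary word, and delay is measured in the worst case. For unconstrained sequences nothing is lost, by the theorems of Kraft and McMillan. We show that, over stationary irreducible sources with at most $n$ symbols, the largest loss is $(1+o(1))\log_2\log_2 n$ bits per symbol. To first order, this is as much as a uniquely decodable code can ever gain over the single-symbol Huffman code. The sources that attain it come from a random construction. They are coded exactly at their entropy rate by a uniquely decodable code, and their time reversals are coded at that rate with finite delay.
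\end{abstract}

\section{Introduction}

The theorems of Kraft \cite{kraft} and McMillan \cite{mcmillan} say together that a decoder gains nothing by waiting: the lengths of a uniquely decodable code are always those of a prefix-free code. Dalai and Leonardi \cite{dl05,dl08} observed that this fails for a Markov source in which some transitions never occur. Only the sequences that the source can produce must then be told apart, and a code can beat the Huffman code by violating the Kraft inequality. They also extended the Sardinas--Patterson test to such codes, and gave examples with finite and with infinite decoding delay.

There are thus three classes to compare: prefix-free codes, codes with finite delay, and all uniquely decodable codes. The examples in \cite{dl05} show that the second class can do better than the first. But can the third do better than the second, and by how much? Exhibiting a good code with infinite delay does not settle this, because another code with finite delay might be just as short. One might expect that an extra bit or two per word would always buy a bounded delay.

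The aim of this paper is to show that no constant number of bits is enough, and to find the true amount to first order. For stationary irreducible sources with at most $n$ symbols, the largest gap between the best finite delay code and the best uniquely decodable code lies between
\[
\log\log n-5\log\log\log n-O(1)
\]
and $\log\log n+O(1)$ bits per symbol. (Logarithms are to base 2.) The upper bound is elementary. The work is in the lower bound, which has to hold against every possible choice of codewords. The same bounds hold for the gap between the best finite delay codes of a source and of its time reversal, although the two sources have the same block entropies.

\section{A four symbol example}

By a \emph{source} we mean a stationary irreducible first order Markov chain $X=X_1,X_2,\ldots$ on a finite alphabet with at least two symbols. Its entropy rate is $\mathcal H$ and its time reversal is $\tilde X$. A finite or infinite sequence of symbols is \emph{admissible} if each of its transitions has positive probability.

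A \emph{code} $w$ assigns a nonempty binary word to each symbol, and sequences are encoded by concatenation. As in \cite{dl05}, the code is \emph{uniquely decodable} if different finite admissible sequences have different encodings. It has \emph{finite delay} if, in addition, there is a $d$ such that the first $d$ bits of the encoding of an admissible sequence, when it has that many, determine the first symbol. By decoding one symbol at a time, we see that such a code also gives different encodings to different infinite admissible sequences.

Let $L_U(X)$, $L_F(X)$ and $L_P(X)$ be the least values of $E|w(X_1)|$ over uniquely decodable, finite delay and prefix-free codes. Then
\begin{equation}\label{eq:order}
\mathcal H\le L_U\le L_F\le L_P\le H(X_1)+1,
\end{equation}
where the first inequality is the usual asymptotic converse \cite[Sec.~V]{dl05}. Time reversal does not change $L_P$. It does not change $L_U$ either, since we may reverse every codeword.

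Consider the source from \cite{dl05} with equiprobable symbols $A,B,C,D$ and transition matrix
\[
\mathbf P=\left[\begin{array}{cccc}
1/2&0&1/4&1/4\\
0&1/2&1/4&1/4\\
0&1/2&1/4&1/4\\
1/2&0&1/4&1/4
\end{array}\right].
\]
Here $\mathcal H=3/2$ and $L_P=2$. The code $0,1,01,10$ is easily decoded from the end, because the last two bits $00$, $11$, $01$, $10$ identify the last symbol as $A$, $B$, $C$, $D$ respectively. Hence $L_U(X)=L_F(\tilde X)=3/2$. As noted in \cite{dl05}, this code has infinite delay for $X$, since $ADDD\cdots$ and $CCC\cdots$ have the same encoding.

Could another code be as short? It would have lengths $1,1,2,2$ in some order. Every symbol can follow itself, so the two longer words must be $01$ and $10$. The symbols coded by $0$ and $1$ then cannot be adjacent in either order, so they are $A$ and $B$. Up to complementing all bits we have $A\mapsto0$ and $B\mapsto1$. The choice $C\mapsto10$, $D\mapsto01$ confuses $AC$ with $DA$, and so we are back at the code above. Thus $L_F(X)\ge7/4$.

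This value is attained by $0,1,01,010$. With that code the first symbol is $B$ if the string starts with $1$, is $A$ if the string is $0$ or starts with $00$, is $D$ if the string is $010$ or starts with $0100$, and is $C$ otherwise. In conclusion,
\[
L_U=3/2,\qquad L_F=7/4,\qquad L_P=2 .
\]
For this source, a bounded delay costs half of the gain over the Huffman code.

\section{The cost of finite delay}

We first note how large that gain can be. The argument is the familiar one for one-to-one codes (see \cite{ao}).

\begin{prop}\label{prop:upper}
Every source with $n$ symbols satisfies $L_P\le L_U+\log(1+\log n)+1$.
\end{prop}
\begin{IEEEproof}
The words of a uniquely decodable code are distinct. Each length up to $\log n$ therefore contributes at most 1 to the Kraft sum, and the longer words together contribute less than 1. After we add $\lceil\log(1+\log n)\rceil$ to every length, the Kraft inequality holds.
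\end{IEEEproof}

Our main result is that a gain of this size can depend almost entirely on an unbounded delay.

\begin{teo}\label{teo:main}
For every sufficiently large integer $k$ there is an aperiodic source $X$, with fewer than $2^{13\cdot2^k}$ symbols, that has the following properties.
\begin{itemize}
\item[a)] $L_U(X)=L_F(\tilde X)=\mathcal H$.
\item[b)] $H(X_1)\ge\mathcal H+k-1$.
\item[c)] Let $w$ be any code under which different infinite admissible sequences with the same first symbol have different encodings. Then
\[
E|w(X_1)|\ge H(X_1)-5\log k-5 .
\]
\end{itemize}
In particular, $L_F(X)\ge\mathcal H+k-5\log k-6$ and $L_F(X)\ge L_P(X)-5\log k-6$.
\end{teo}

The hypothesis in c) is weaker than finite delay. It does not ask that the codewords be distinct, and it gives the decoder the first symbol for free. The loss is therefore not caused by ignorance of the initial state.

\begin{cor}\label{cor:main}
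As $X$ ranges over the sources with at most $n$ symbols, the suprema of $L_F(X)-L_U(X)$ and of $L_F(X)-L_F(\tilde X)$ both lie between $\log\log n-5\log\log\log n-O(1)$ and $\log\log n+O(1)$.
\end{cor}
\begin{IEEEproof}
Both differences are at most $L_P(X)-L_U(X)$, so Proposition~\ref{prop:upper} gives the upper bound. For the lower bound, apply Theorem~\ref{teo:main} with the largest $k$ such that $2^{13\cdot2^k}\le n$. This $k$ satisfies $\log\log n-\log26<k\le\log\log n$.
\end{IEEEproof}

The next three sections prove the theorem. We first build the source around a code that is read from the end. We then show that a set of words with close lengths and a large Kraft sum factors many infinite strings in two ways with no common cut. Finally we show that, however these words are assigned to symbols, the source can produce both factorizations of one such string. Throughout, $k$ is sufficiently large and
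\[
m=2^k,\qquad \Delta=10k^3 .
\]

\section{A source that is decoded from the end}\label{sec:source}

Let $\Lambda=\{12m,\ldots,13m-1\}$. The alphabet $\mathcal X$ is the set of all binary words with length in $\Lambda$. It has $n<2^{13m}$ elements, and $\sum_{b\in\mathcal X}2^{-|b|}=m$.

For $a,b\in\mathcal X$, the \emph{window} $\omega(a,b)$ is the string formed by the last $18m$ bits of $ab$. It consists of $b$ preceded by the last $18m-|b|$ bits of $a$, where $5m<18m-|b|\le6m$. Given a function $f:\{0,1\}^{18m}\to\Lambda$, we allow the transition from $a$ to $b$, and write $a\to b$, when
\begin{equation}\label{eq:rule}
f(\omega(a,b))=|b| .
\end{equation}
From now on ``admissible'' refers to this graph.

Whatever $f$ is, the code that represents each symbol by itself is uniquely decodable. An encoding shorter than $24m$ bits is a single word. For a longer one, $f$ applied to the last $18m$ bits gives the length of the last word, which we remove before continuing. For the reversed graph, the same rule shows that the reversed words form a code with finite delay.

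We choose the values of $f$ independently and uniformly in $\Lambda$. Put
\[
\sigma_{ac}=\sum_{b:\;a\to b\to c}2^{-|b|}.
\]

\begin{lem}\label{lem:graph}
With probability tending to 1 as $k\to\infty$,
\begin{itemize}
\item[i)] $0.9/m\le\sigma_{ac}\le1.1/m$ for all $a,c\in\mathcal X$;
\item[ii)] any two distinct symbols have a common predecessor and a common successor.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Fix $a$ and $c$. The event $a\to b\to c$ has probability $m^{-2}$ unless $\omega(a,b)=\omega(b,c)$. That equality fixes the last $12m$ bits of $b$. Hence $|E\sigma_{ac}-1/m|\le m2^{-12m}$.

Changing one value $f(\xi)$ changes $\sigma_{ac}$ by at most $\delta_\xi$, the sum of $2^{-|b|}$ over the $b$ for which $\xi=\omega(a,b)$ or $\xi=\omega(b,c)$. Either equality fixes the last $5m$ bits of $b$, so $\delta_\xi\le2m2^{-5m}$. Also $\sum_\xi\delta_\xi\le2m$, and therefore $\sum_\xi\delta_\xi^2\le4m^22^{-5m}$. McDiarmid's inequality \cite{mcdiarmid} bounds the probability of a deviation of at least $t$ from the mean by $2\exp(-2t^2/\sum_\xi\delta_\xi^2)$. For $t=1/(20m)$ this is at most $2\exp(-2^{5m}/(800m^4))$. There are fewer than $2^{26m}$ pairs $(a,c)$, and i) follows.

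For ii), fix $b\ne b'$. As $c$ ranges over the words of length $12m$, the events ``$b\to c$ and $b'\to c$'' involve disjoint sets of windows. They are thus independent, and each has probability at least $m^{-2}$.

For predecessors, take a set $S$ of $2^{5m}$ symbols whose last $5m$ bits are distinct. The maps $a\mapsto\omega(a,b)$ and $a\mapsto\omega(a,b')$ are one-to-one on $S$. Suppose that $\omega(a,b)=\omega(a,b')$. Then one of the two words is a proper suffix of the other, say $b'=yb$, and $a$ and $ay$ have the same last $5m$ bits. These must be the last $5m$ bits of $\cdots yyy$, so this happens for at most one $a\in S$. Each of the remaining elements of $S$ shares a window with at most two others. We can therefore select $(2^{5m}-1)/3$ or more elements $a$ for which all the windows $\omega(a,b)$, $\omega(a,b')$ are distinct. This gives independent events ``$a\to b$ and $a\to b'$'', each of probability $m^{-2}$.

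So ii) fails for the pair $b,b'$ with probability at most $2\exp(-2^{5m}/(4m^2))$, and we again sum over all pairs.
\end{IEEEproof}

Suppose that $f$ satisfies i). We now put transition probabilities on the graph so that the code above has no redundancy. Let $q_b$ be the fraction of the strings $y$ of length $18m-|b|$ for which $f(yb)=|b|$. Draw $\xi\in\{0,1\}^{18m}$ uniformly, and let $Z$ be its suffix of length $f(\xi)$. Then $\Pr(Z=a)=2^{-|a|}q_a$. Moreover, $Z\to b$ exactly when the last $18m-|b|$ bits of $\xi$ form a string $y$ with $f(yb)=|b|$. Consequently
\begin{equation}\label{eq:eigen}
\sum_a2^{-|a|}q_a=1,\qquad \sum_{a:\,a\to b}2^{-|a|}q_a=q_b .
\end{equation}
Using the second identity twice gives $q_c=\sum_a2^{-|a|}q_a\sigma_{ac}$. Thus $q_c$ is an average of the numbers $\sigma_{ac}$, and it also lies in $[0.9/m,\,1.1/m]$.

By (\ref{eq:eigen}), the matrix
\[
\tilde P_{ba}=\begin{cases}2^{-|a|}q_a/q_b&\text{if }a\to b\\0&\text{otherwise}\end{cases}
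\]
is stochastic. Its square has the entries $2^{-|a|}\sigma_{ac}\,q_a/q_c$, in row $c$ and column $a$. They are positive, so the chain is irreducible and aperiodic. They are also at most $2\cdot2^{-|a|}/m$, so the stationary distribution $\mu=\mu\tilde P^2$ satisfies
\begin{equation}\label{eq:mu}
\mu_a\le 2\cdot2^{-|a|}/m .
\end{equation}

Let $\tilde X$ be the stationary chain with matrix $\tilde P$, and let $X$ be its time reversal. The transitions of $X$ are exactly those allowed by (\ref{eq:rule}). By stationarity the terms $\log q_a$ and $\log q_b$ cancel in the mean of $-\log\tilde P_{ba}$, so that
\[
\mathcal H=\sum_a\mu_a|a| .
\]
Together with (\ref{eq:order}) and the two codes described above, this proves part a) of Theorem~\ref{teo:main}. Part b) follows by taking logarithms in (\ref{eq:mu}) and averaging.

\section{Kraft sums and infinite ambiguity}

This section concerns sets of words only, with no source. Call a set $W$ of binary words \emph{narrow} if its lengths lie in $[11m,13m]$, differ from one another by at most $m/k$, and are all congruent modulo $\Delta$. A \emph{cut} at $s$ falls after the $s$-th bit of a string.

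\begin{lem}\label{lem:words}
Let $W$ be a narrow set with Kraft sum $K=\sum_{u\in W}2^{-|u|}\ge k$. Then there are positive integers $R\le4k^2$ and $N\ge88m$, and increasing sequences $(s_t)_{t\ge0}$ and $(s'_t)_{t\ge0}$ with $s_0=s'_0=0$, such that
\begin{itemize}
\item[i)] $s_{t+R}=s_t+N$ and $s'_{t+R}=s'_t+N$ for $t\ge1$;
\item[ii)] any two of the $2R$ numbers $s_1,\ldots,s_R,s'_1,\ldots,s'_R$ are at distance at least $\Delta$ modulo $N$;
\item[iii)] for at least a fraction $2^{-9k^3}$ of the strings $x\in\{0,1\}^N$, both sequences cut $xxx\cdots$ into words of $W$.
\end{itemize}
\end{lem}

The idea is that $k$ random words are likely to be ambiguous in every order. If the relation ``some minimal ambiguity starts with $u$ and ends with $v$'' had no cycle, we could sort the words so as to avoid all ambiguities. So there is a cycle, and by going around it we obtain overlapping ambiguities that never end.

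\begin{IEEEproof}
Random words will be drawn independently from the distribution $\pi_u=2^{-|u|}/K$ on $W$.

For $2\le j\le k$, call $(u_1,\ldots,u_j)\in W^j$ a \emph{bubble} if there is a second sequence $(v_1,\ldots,v_j)\in W^j$ with the same concatenation such that the \emph{shifts}
\[
|v_1\cdots v_i|-|u_1\cdots u_i|,\qquad 1\le i<j,
\]
are all nonzero. Since $W$ is narrow, the shifts are multiples of $\Delta$ of absolute value at most $m$. We fix one second sequence for each bubble.

\emph{Step 1: every order is ambiguous.} Call an element of $W^k$ \emph{ambiguous} if another element of $W^k$ has the same concatenation. An ambiguous sequence contains a bubble of consecutive entries. Indeed, its shifts vanish at $i=0$ and $i=k$ but not everywhere, and we take the entries between two consecutive zeros that are not adjacent.

The unambiguous sequences have distinct concatenations, and their lengths take at most $m+1$ values. Those of any one length have total probability at most $K^{-k}$. Hence, for random words $u_1,\ldots,u_k$, the probability that at least one of their $k!$ orderings is unambiguous is at most
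\begin{equation}\label{eq:allorders}
(2^k+1)\,k!/k^k .
\end{equation}
This tends to 0 by Stirling's formula, because $2<e$.

\emph{Step 2: a cycle of bubbles.} Put $\eta=k^{-k}$. Write $u\Rightarrow v$ if, for some $j$ with $0\le j\le k-2$, inserting $j$ random words between $u$ and $v$ gives a bubble with probability at least $\eta$.

There are fewer than $e\,k!$ nonempty lists of distinct indices from $\{1,\ldots,k\}$. Fix one with at least two entries, and condition on its first and last words. The probability that the listed words form a bubble whose ends are not related by $\Rightarrow$ is then seen to be at most $\eta$. Note that $e\,k!\,\eta\to0$. Combining this with (\ref{eq:allorders}), with probability at least $1/2$ every ordering of $u_1,\ldots,u_k$ is ambiguous and every bubble formed from a list of distinct indices has related ends.

Suppose that this event occurs. Draw an arc from $i$ to $i'\ne i$ when $u_i\Rightarrow u_{i'}$. If this directed graph had no cycle, we could order the indices so that no arc points forward. But that ordering contains a bubble, whose ends give a forward arc. So there is a cycle. By a union bound over the lists, there is an $r$ with $2\le r\le k$ such that
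\begin{equation}\label{eq:cycle}
\Pr(u_1\Rightarrow\cdots\Rightarrow u_r\Rightarrow u_1)\ge\frac1{2e\,k!}\ge\eta .
\end{equation}

\emph{Step 3: a longer cycle.} Let $F(u,v)$ be the indicator of $u\Rightarrow v$. Let $G(v,u)$ be the probability that $v\Rightarrow z_1\Rightarrow\cdots\Rightarrow z_{r-2}\Rightarrow u$ for random $z_1,\ldots,z_{r-2}$, with $G=F$ if $r=2$. Put
\[
M(u,v)=F(u,v)G(v,u),\quad T_{uv}=\sqrt{\pi_u\pi_v}\,M(u,v).
\]
Testing $T$ on the unit vector $(\sqrt{\pi_u})_u$ and using (\ref{eq:cycle}), we find that its largest singular value is at least $\eta$. With indices modulo 4, the probability that $4r$ random words form a closed walk for $\Rightarrow$ is
\begin{multline*}
E\prod_{i=1}^4F(u_i,v_i)G(v_i,u_{i+1})\\
\ge E\prod_{i=1}^4M(u_i,v_i)M(u_{i+1},v_i)
=\operatorname{tr}\big((TT^{\mathsf T})^4\big)\ge\eta^8 .
\end{multline*}

Place these $4r$ words on a circle. After the $i$-th, insert $j_i$ new random words, where the $j_i$ are independent and uniform in $\{0,\ldots,k-2\}$. Consider the $4r$ stretches that run from one of the original words to the next, both included. Given a closed walk, they are independently bubbles, each with probability at least $\eta/k$. So for some fixed values of the $j_i$, all the stretches are bubbles with probability at least
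\[
\eta^8(\eta/k)^{4k}=k^{-4k^2-12k}\ge2^{-k^3}.
\]
Fix these values. The circle has $R=\sum_i(j_i+1)$ words, and $8\le R\le4k^2$. Rename them $u_1,\ldots,u_R$, starting with the first word of a stretch.

\emph{Step 4: the two factorizations.} When all stretches are bubbles, the cut after $u_t$ is an inner cut of exactly one of them. Let $d_t$ be its shift in that bubble. Each $|u_t|$ and each $d_t$ has at most $m$ possible values, so there are at most $m^{2R}\le2^{8k^3}$ possibilities in all. Fix one such that, with probability at least $2^{-9k^3}$, all stretches are bubbles and it occurs. Put $N=\sum_t|u_t|\ge88m$.

With the lengths fixed, different sequences give different strings $x=u_1\cdots u_R$. Each sequence has probability $K^{-R}2^{-N}\le2^{-N}$. We therefore obtain at least $2^{N-9k^3}$ strings.

Repeat the sequence periodically, and let $r_t$ be the position of the cut after its $t$-th word. Number the bubbles $1,2,\ldots$ from the left. Consecutive bubbles share one word, and the others are disjoint. Replacing all odd bubbles by their second sequences thus gives a factorization of $xxx\cdots$ into words of $W$. Let $(s_t)$ be its cuts. Replacing all even bubbles instead gives the cuts $(s'_t)$. These two sequences are the same for all our strings $x$, which proves iii). Property i) holds because a period contains an even number of bubbles. Finally, for $t\ge1$,
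\[
\{s_t,s'_t\}=\{r_t,\;r_t+d_t\},\qquad\Delta\le|d_t|\le m .
\]
Since $r_1,\ldots,r_R$ are at least $11m$ apart modulo $N$, this gives ii).
\end{IEEEproof}

\section{Non existence of short finite delay codes}

We return to the random graph of Section~\ref{sec:source}. Its rule prevents two factorizations from ending at the same point, since they would ask $f$ for two values at one window. The factorizations of Lemma~\ref{lem:words} never meet again after they start. We show that they usually make no such conflicting requests, even when the codewords bear no relation to the symbols they represent.

\begin{lem}\label{lem:all}
With probability tending to 1 as $k\to\infty$, the function $f$ has the following property. For every one-to-one map $w$ from a subset of $\mathcal X$ onto a narrow set with Kraft sum at least $k$, there are two infinite admissible sequences over that subset which have different first symbols and the same encoding under $w$.
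\end{lem}
\begin{IEEEproof}
Fix $w$, and apply Lemma~\ref{lem:words} to its image $W$. Call $x\in\{0,1\}^N$ \emph{good} if both sequences of cuts factor $xxx\cdots$ into words of $W$. Through $w^{-1}$, a good string gives two sequences of symbols $p_1p_2\cdots$ and $p'_1p'_2\cdots$ with the same encoding. We have $p_1\ne p'_1$ because $s_1\ne s'_1$. Nothing so far depends on $f$.

Both sequences have period $R$ from the second symbol on. They are therefore admissible if the pairs
\begin{equation}\label{eq:pairs}
(p_{t-1},p_t),\quad(p'_{t-1},p'_t),\qquad2\le t\le R+2,
\end{equation}
are allowed transitions. There are at most $10k^2$ such pairs. Each is read from a fixed interval of $xxx\cdots$ that ends at $s_t$ or $s'_t$ and has between $22m$ and $26m$ bits. Call a good string \emph{consistent} if any two of its pairs that have the same window have the same second symbol.

\emph{Many strings are consistent.} Take two of the intervals. If their ends are congruent modulo $N$, they correspond to $t=2$ and $t=R+2$ in the same sequence, and the second symbols are equal. Otherwise we can name the ends $h$ and $h'$ so that $h'-h$ is congruent to a number in $[\Delta,N/2]$. Since $26m\le N/2$, the last $\Delta$ positions of the interval ending at $h'$ are disjoint, modulo $N$, from the interval ending at $h$.

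Fix all bits of $x$ except those in these $\Delta$ positions. All good completions have the same pair ending at $h$, and hence the same window there. At most $m$ symbols are suffixes of that window. On the other hand, different good completions give different codewords ending at $h'$, and hence different second symbols in that pair. So at most $m$ of the $2^\Delta$ completions are good and give the two pairs the same window. Summing over the choices of two intervals, the fraction of consistent strings is at least
\[
2^{-9k^3}-(10k^2)^2\,m\,2^{-10k^3}\ge2^{-9k^3-1}.
\]

\emph{Many consistent strings have disjoint windows.} A given $\xi\in\{0,1\}^{18m}$ is the window of at most $n^22^{-18m}<2^{8m}$ pairs of symbols. Requiring a given pair in a given interval prescribes at least $22m$ bits of $x$. Hence the good strings that have $\xi$ among the windows of their pairs (\ref{eq:pairs}) form a fraction at most $10k^2\,2^{-14m}$ of all strings. We select consistent strings one at a time, each time discarding all those that share a window with the one selected. This yields
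\[
J\ge\frac{2^{-9k^3-1}\,2^{14m}}{(10k^2)^2}
\]
consistent strings whose sets of windows are pairwise disjoint.

\emph{One of them is admissible.} For a consistent string, the requirement that all pairs (\ref{eq:pairs}) be allowed prescribes a single value of $f$ at each of at most $10k^2$ windows. It is met with probability at least $m^{-10k^2}=2^{-10k^3}$. For the $J$ selected strings these events are independent. The probability that none of them occurs is thus at most
\[
\exp\big(-J\,2^{-10k^3}\big)\le\exp\big(-2^{14m-20k^3}\big).
\]

Each symbol receives either no word or a nonempty word of at most $13m$ bits. So there are at most $2^{(13m+1)2^{13m}}$ maps $w$. Since $m=2^k$, the product of this number and the last bound tends to 0.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{teo:main}]
Fix an $f$ that satisfies Lemmas~\ref{lem:graph} and~\ref{lem:all}, and let $X$ be the source of Section~\ref{sec:source}. Parts a) and b) were proved there. Let $w$ satisfy the hypothesis of c).

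First, $w$ is one-to-one. Suppose that $w(b)=w(b')$ with $b\ne b'$. Take a common predecessor $a$, a common successor $c$, and any infinite admissible continuation of $c$. Then $abc\cdots$ and $ab'c\cdots$ have the same encoding, contrary to the hypothesis.

Next, every narrow set of codewords has Kraft sum less than $k$. Otherwise Lemma~\ref{lem:all} gives two admissible sequences with the same encoding and different first symbols. Putting a common predecessor in front of them again contradicts the hypothesis.

Split $[11m,13m]$ into $2k$ intervals of width $m/k$, and split each of these by residue modulo $\Delta$. The codewords with lengths in $[11m,13m]$ fall into $20k^4$ narrow sets, so their Kraft sum is less than $20k^5$.

Define $l_a=|w(a)|$ if $|w(a)|\ge11m$, and $l_a=13m$ otherwise. Fewer than $2^{11m}$ symbols are of the second kind. By (\ref{eq:mu}), each has probability at most $2\cdot2^{-12m}/m$, and therefore
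\[
\sum_a\mu_al_a\le E|w(X_1)|+26\cdot2^{-m}.
\]
A symbol whose codeword length is outside $[11m,13m]$ has $l_a\ge13m$, and there are fewer than $2^{13m}$ symbols. Hence $\sum_a2^{-l_a}\le20k^5+1$. By Jensen's inequality,
\[
H(X_1)-\sum_a\mu_al_a=\sum_a\mu_a\log\frac{2^{-l_a}}{\mu_a}\le\log(20k^5+1).
\]
For large $k$ we have $\log(20k^5+1)+26\cdot2^{-m}\le5\log k+5$, which proves c). Every finite delay code satisfies the hypothesis of c), so the last two assertions follow from b) and (\ref{eq:order}).
\end{IEEEproof}

\section{Further considerations}

It is worth saying what the result depends on. The delay is a worst case over all admissible sequences. The ambiguous sequences found above are eventually periodic, and we prove nothing about the delay on a typical sequence. It also matters that each symbol has one fixed word. An encoder that selects a Huffman code according to the preceding symbol is within one bit of the entropy rate, with no delay at all. Theorem~\ref{teo:main} says that, on some sources, coming this close requires either an encoder with memory or a decoder with unbounded delay. Finally, the construction is not explicit, and the bound gives a positive gap only for extremely large alphabets.

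The closest earlier work is that of Dalai and Leonardi \cite{dl05,dl08}, to which the model, the distinction between the two kinds of delay and the four symbol source are due. Decipherability under constraints on the succession of codewords goes back at least to G\"onen\c{c} \cite{gonenc}. Kraft-type inequalities were obtained by B\'eal and Perrin \cite{bp} for codes in a sofic shift, and recently by Merhav \cite{merhav} for finite-state encoders. Such inequalities hold for all decodable codes, whatever their delay, so they cannot detect the gap studied here. Della Fiore \cite{df} improves on the four symbol code of \cite{dl08} by injective maps on whole sequences, which are outside our class of codes. To our knowledge, the optimal lengths with finite and with infinite delay had not been compared for constrained sources.

Delay is known to help encoders that have memory. Examples are the almost instantaneous codes of \cite{aifv}, the code tuples of \cite{hi} and the sequential encoders of \cite{smfz}. Those works treat memoryless sources, for which the Huffman code leaves at most one bit per symbol to be gained. In the classical theory of codes, a qualitative relative of part c) is Sch\"utzenberger's theorem that a finite maximal code with finite delay is prefix-free (see \cite{bpr}). Here the conclusion is that, on the sources constructed, a finite delay code is nearly as long as a prefix-free one.

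Several ingredients of the proof come from elsewhere. Cutting a string according to a hash of a window is the idea of content-defined chunking \cite{lbfs}. The count in Step~1 is that of Karush \cite{karush}. The sorting in Step~2 was suggested by the unique nonincreasing factorization into Lyndon words (see \cite{bpr}). Step~3 is the standard spectral count of even cycles, and Lemma~\ref{lem:all} uses the familiar device of setting many independent witnesses against a union bound.

Two questions remain open. Is the term $5\log\log\log n$ in Corollary~\ref{cor:main} needed at all, or is the largest cost $\log\log n+O(1)$? And our sources are easy to decode from one of their two ends. How large can $\min\{L_F(X),L_F(\tilde X)\}-L_U(X)$ be?

\end{document}
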